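\documentclass[a4paper]{article}

\usepackage{fullpage}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\ACK}{\textnormal{\textsc{Ack}}}
\newcommand{\HACK}{\textnormal{\textsc{HAck}}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\Reach}{\mathsf{Reach}}
\newcommand{\due}{\mathsf{due}}
\newcommand{\sep}{\mathord{\$}}

\begin{document}

\title{The Fixed Initial Credit Problem for Partial-Observation Energy Games
with Linear Lookahead is \HACK-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study energy games in which Eve reads ahead. She chooses her $i$-th action
knowing Adam's input up to position $i+\ell(i)$, for a non-decreasing function
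$\ell$, while the non-determinism of the underlying weighted automaton stays
hidden from her. We show that the fixed initial credit problem is decidable for
every computable $\ell$, although the unanswered input may form an unbounded
queue. For $\ell(i)=i$, and for every unbounded $\ell$ such that $\ell$ and its
inverse are primitive recursive, the problem is complete for the
hyper-Ackermannian class \HACK. Hardness already holds for multi-dimensional
games with full observation. For one-dimensional games with full observation
and $\ell(i)=i$, the problem is \ACK-complete. In contrast, it is undecidable
whether Eve wins with \emph{some} lookahead, even in the latter games.
\end{abstract}

\section{Introduction}
In an energy game a controller, Eve, answers the moves of an environment, Adam,
and must never run out of a resource that their joint moves produce and
consume~\cite{cdhs03,bflms08}. The \emph{fixed initial credit problem} asks
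whether she can do so from a given initial amount. Its complexity depends
sharply on what Eve knows. With full observation it is
\textsc{2Exptime}-complete for several resources~\cite{jls15}. With partial
observation, Degorre et al.~\cite{ddgrt10} proved it decidable, and
P\'erez~\cite{perez17} proved it complete for the Ackermannian class \ACK, even
for a single resource.

A controller may lack information about the present and yet have some about the
future, because its inputs are buffered or forecast. This is the subject of
\emph{delay games}, which go back to Hosch and Landweber~\cite{hl72}. In such a
game Adam supplies one or more input letters per round and Eve supplies one
action. If he supplies two letters per round, say, then her lookahead grows
linearly. For $\omega$-regular objectives, one can decide whether some lookahead
lets Eve win, and a computable constant lookahead then
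suffices~\cite{hkt12,kz16}. The same holds for parity objectives with
costs~\cite{zimmermann17}. For deterministic context-free objectives, unbounded
lookahead leads to undecidability~\cite{flz11}.

Energy objectives lie between these cases, since they use an unbounded counter
but cannot test it for zero. The argument of~\cite{ddgrt10,perez17} does not
apply to them once the lookahead is unbounded, because a position of the game
then contains a queue of unbounded length. To our knowledge, decidability was
not known even for one resource and full observation.

The closest results concern the limit case in which Eve knows the whole input in
advance and has full observation. This is trace universality for vector addition
systems with states (VASS). It is decidable~\cite{jem99}, and for one counter it
is \ACK-complete~\cite{ht14}. It becomes undecidable when the initial counter
value is existentially quantified~\cite{abht20}.

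\paragraph*{Contributions}
Let $\ell$ be the non-decreasing function giving Eve's lookahead in each round.
Call it \emph{tame} if it is unbounded and both $\ell$ and
$\ell^{-1}(k):=\min\{i\mid \ell(i)\ge k\}$ are primitive recursive. Linear,
exponential and iterated-logarithmic lookahead are all tame. We prove the
following.
\begin{enumerate}[nolistsep]
\item The fixed initial credit problem for partial-observation games is
decidable for every computable $\ell$ (Theorem~\ref{thm:dec}).
\item For every tame $\ell$ it is complete for
$\HACK=\mathbf{F}_{\omega^\omega}$. Hardness holds for multi-dimensional games
with full observation, with the dimension part of the input
(Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item For one-dimensional games with full observation it is in \ACK\ for every
tame $\ell$, and \ACK-complete if moreover $\ell(i)\ge i$ for all $i$
(Theorems~\ref{thm:upper} and~\ref{thm:one}). We do not determine the exact
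complexity of these games for slower lookahead.
\item Whether Eve wins for some $\ell$ is undecidable, already in dimension one
with full observation (Theorem~\ref{thm:undec}).
\end{enumerate}
Thus any tame lookahead, however slowly it grows, raises both the
\textsc{2Exptime} problem of~\cite{jls15} and the \ACK\ problem
of~\cite{perez17} to the same, strictly larger class. The lower bound also shows
that trace universality for VASS is \HACK-complete (Corollary~\ref{cor:vass}).

As in~\cite{ddgrt10,perez17}, the upper bound cuts a play when it dominates one
of its prefixes. The new difficulty is that Eve keeps losing options while she
waits for input. We prove that there are moments at which waiting costs her
nothing that matters for the comparison. The lower bound follows the scheme
of~\cite{perez17}: first pump energy, then simulate a Minsky machine. Here the
pumping forces Adam to write a slowly descending sequence of ordinals, a method
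familiar from lossy channel systems~\cite{cs08}. The new difficulty is that Adam
may inflate one part of an ordinal in order to push the rest out of Eve's sight.
We overcome it with an interleaved encoding in which every harmful deviation has
a short witness.

\section{Preliminaries}
Positions in a word are numbered from $0$. We write $x_{<j}$ for the prefix of
$x$ of length $j$, and $x_{\ge j}$ for the remaining suffix.

\paragraph*{Games}
A \emph{game} is a tuple $G=(Q,q_0,A,\Sigma,\Delta,w)$. Here $Q$ is a finite set
of states with initial state $q_0$, and $A$ and $\Sigma$ are finite alphabets of
\emph{input letters} and \emph{actions}. The relation
$\Delta\subseteq Q\times A\times\Sigma\times Q$ provides at least one successor
for each state, letter and action, and $w:\Delta\to\mathbb{Z}$ assigns weights.
Let $W\ge1$ bound their absolute values. Eve sees the input but not the run. If
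$\Delta$ is deterministic she can deduce the run, and we say that $G$ has
\emph{full observation}.

\paragraph*{Objectives}
Fix an initial credit $c_0\in\N$. An action word $v$ is \emph{safe} on an input
word $x$, at least as long as $v$, if for every finite $i\le|v|$ every run from
$q_0$ labelled by $(x_{<i},v_{<i})$ has total weight at least $-c_0$.

\paragraph*{Strategies}
A \emph{lookahead} is a non-decreasing function $\ell:\N\to\N$. An
\emph{$\ell$-strategy} is a map $\lambda:A^\omega\to\Sigma^\omega$ such that
$\lambda(x)_i$ depends only on $x_0\dots x_{i+\ell(i)}$. It is \emph{winning} if
$\lambda(x)$ is safe on $x$ for all $x$.

\begin{problem}[Fixed initial credit problem with lookahead $\ell$]
Given $G$ and $c_0$, decide whether Eve has a winning $\ell$-strategy.
\end{problem}

For $\ell=0$ this is the problem of~\cite{ddgrt10,perez17}. Given a game with
observations, take the observations as input letters, and send a run to a
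harmless sink when its current state does not belong to the current letter.
Conversely, store the pending input letter in the state and make it the
observation.

\paragraph*{Nets}
A \emph{net} (a labelled VASS) is a non-deterministic finite automaton with
finitely many counters, which have given initial values. Each transition reads
one letter of $A$ and adds an integer vector to the counters. A run must keep
all counters non-negative. In the \emph{multi-dimensional game with full
observation} defined by a net, Eve's actions are its transitions and she has to
build an infinite run on the input.

This is a special case of the games above. The first transition of $G$ secretly
chooses one counter, the weights record the value of that counter, and an
illegal action leads to a sink with a loop of weight $-1$. A net with one
counter yields a game with full observation. All nets we construct have a state
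$\top$ with a zero-weight loop on every letter.

\paragraph*{Complexity classes}
We follow~\cite{schmitz16}. The fast-growing functions are $F_0(n)=n+1$,
$F_{\alpha+1}(n)=F_\alpha^{n+1}(n)$, and $F_\alpha(n)=F_{\alpha(n)}(n)$ for
limit $\alpha$, using the standard fundamental sequences. In particular
$F_\omega(n)=F_{n+1}(n)$ and $F_{\omega^\omega}(n)=F_{\omega^{n+1}}(n)$. Let
$\mathfrak{F}_{<\omega}$ be the primitive-recursive functions and
$\mathfrak{F}_{<\omega^\omega}$ the multiply-recursive ones. Both classes are
closed under composition and primitive recursion, and the second contains
$F_\omega$. For $\alpha\in\{\omega,\omega^\omega\}$ put
\[
\mathbf{F}_\alpha:=\bigcup_{p\in\mathfrak{F}_{<\alpha}}
\textsc{Dtime}\bigl(F_\alpha(p(n))\bigr),\qquad
\ACK:=\mathbf{F}_\omega,\qquad \HACK:=\mathbf{F}_{\omega^\omega}.
\]
Hardness refers to many-one reductions in $\mathfrak{F}_{<\alpha}$. We will use
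the following fact~\cite[Lemma~4.6]{schmitz16}:
\begin{equation}\label{eq:absorb}
\text{for all } f,g\in\mathfrak{F}_{<\alpha}\text{ there is }
p\in\mathfrak{F}_{<\alpha}\text{ such that }
f\circ F_\alpha\circ g\le F_\alpha\circ p.
\end{equation}

\section{Upper bound}
In this section $G$, $c_0$ and $\ell$ are fixed. We first describe a finite
certificate that Eve wins. We then show that, for unbounded $\ell$, every
strategy which survives long enough provides such a certificate. Finally we
estimate how long is enough.

\subsection{Reduction to a finite tree}

\paragraph*{Belief functions}
A \emph{belief} is a function $f$ from a non-empty set $\supp(f)\subseteq Q$ to
$\N$. If $G$ has full observation, we only consider beliefs whose support is a
singleton. Write $f\preceq g$ if $f$ and $g$ have the same support and $f\le g$
pointwise. For $B\in\N$, let $f\wedge B$ be the belief $q\mapsto\min(f(q),B)$ on
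$\supp(f)$.

Let $u\in A^t$ and $v\in\Sigma^t$. Consider all runs labelled by $(u,v)$ that
start in some $q\in\supp(f)$ with energy $f(q)$. We say that $(u,v)$ \emph{leads
safely} from $f$ to $f'$ if none of these runs ever has negative energy, and
$f'$ maps each state in which they end to the least final energy there.\begin{lemma}\label{lem:mono}
Suppose that $(u,v)$ has length $t$ and leads safely from $f$ to $f'$.
\begin{enumerate}[label=(\alph*),nolistsep]
\item If $g\succeq f$, then it leads safely from $g$ to some $g'\succeq f'$.
\item If $g\succeq f\wedge(B+tW)$, then it leads safely from $g$ to some
$g'\succeq f'\wedge B$.
\end{enumerate}
\end{lemma}
\begin{proof}
The supports of $f$ and $g$ are equal, so the runs are the same. This gives (a).
In (b), a run from $q$ either starts with energy at least $f(q)$, or starts with
at least $B+tW$ and never falls below $B$.
\end{proof}

For finite sets of beliefs, write $S\sqsubseteq S'$ if for each $f\in S$ there
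is $g\in S'$ with $f\preceq g$. A sequence is \emph{bad} if none of its elements
is below or equal to a later one. Bad sequences are finite both for $\preceq$
(Dickson's Lemma) and for $\sqsubseteq$ (Higman's Lemma).

For $|v|\le|u|$, let $\Reach(u,v)$ be the set of beliefs to which $(u,v')$ leads
safely from the initial belief $q_0\mapsto c_0$, as $v'$ ranges over the
extensions of $v$ of length $|u|$. These are the options left to Eve once she
has seen $u$ and played $v$.

\paragraph*{Loops}
After $j$ input letters, Eve must have played
\[
\due(j):=\min\{i\mid i+\ell(i)\ge j\}\le j
\]
actions. Fix an $\ell$-strategy $\lambda$. For $u\in A^j$, let $\lambda(u)$ be
the word of $\due(j)$ actions determined by $u$, and put
$S(u):=\Reach(u,\lambda(u))$.

\begin{definition}
A \emph{loop} for $u\in A^j$ consists of a number $s<j$ and a word
$v\in\Sigma^m$ such that
\begin{enumerate}[label=(L\arabic*),nolistsep]
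\item $s\le m\le j$ and $m+\ell(m)\ge j+\ell(s)$;
\item $v$ extends $\lambda(u)$ and is safe on $u$;
\item $S(u_{<s})\sqsubseteq\Reach(u,v)$.
\end{enumerate}
\end{definition}

After playing $v$, Eve has options at least as good as those she had at $u_{<s}$.
By (L1), she may also wait long enough before choosing among them. Let
$\ell_L(i):=\ell(\min(i,L))$ be the lookahead that stops growing in round $L$.

\begin{proposition}\label{pro:loop}
If every word in $A^L$ has a prefix with a loop, then Eve has a winning
$\ell_L$-strategy.
\end{proposition}
\begin{proof}
Fix one loop for each word that has one. Given $x\in A^\omega$, let $u$ be its
shortest prefix with a loop, let $(s,v)$ be the chosen loop, and put $j=|u|\le L$
and $m=|v|$. Let $x':=x_{<s}\,x_{\ge j}$. We define actions $\sigma(x)_i$ by
induction on $i$, for all $x$ at once, and check that the actions defined so far
are safe.
\begin{itemize}
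\item For $i<m$, put $\sigma(x)_i:=v_i$. This is safe by (L2).
\item Let $m\le i<j$. Since $s\le m$, the word $\sigma(x')_{<s}$ is already
defined and safe. No prefix of $u_{<s}$ has a loop, so the shortest prefix of
$x'$ with a loop extends $u_{<s}$. Hence, by (L2), $\sigma(x')_{<s}$ extends
$\lambda(u_{<s})$. It therefore leads to a belief $f\in S(u_{<s})$. By (L3),
some safe extension of $v$ of length $j$ leads to a belief $g\succeq f$. Choose
one, as a function of $u$ and $f$, and let $\sigma(x)_i$ be its $i$-th letter.
\item For $i\ge j$, put $\sigma(x)_i:=\sigma(x')_{i-j+s}$. The belief after $j$
rounds on $x$ dominates the belief after $s$ rounds on $x'$, by the argument of
the previous case, which also applies when $m=j$. From then on the two plays use
the same letters and actions. Safety follows from Lemma~\ref{lem:mono}(a) and
the induction hypothesis.
\end{itemize}

It remains to show, again by induction on $i$, that $\sigma(x)_i$ is determined
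by the \emph{visible} letters $x_0\dots x_{i+\ell_L(i)}$. Note that
$\ell_L(i)=\ell(i)$ for $i<j$.

Suppose that $i+\ell(i)<j$. Then no proper prefix of the visible word has a
loop. By (L2), $\sigma$ plays the same $i$-th action as $\lambda$ on every input
that begins with the visible word.

Otherwise $u$ is visible, which settles the case $i<m$. If $m\le i<j$, the
belief $f$ depends only on the first $s+\ell(s)$ letters of $x'$, hence on the
first $j+\ell(s)$ letters of $x$. These are visible by (L1). If $i\ge j$, the
action depends only on $u$ and on the letters of $x$ up to position
$i+\ell_L(i-j+s)\le i+\ell_L(i)$.
\end{proof}

\subsection{Showing the tree is finite}
Assume now that $\ell$ is unbounded. Along any input there are $s<j$ with
$S(x_{<s})\sqsubseteq S(x_{<j})$. This does not yet give a loop, because the
actions that fall due just after position $j$ may destroy the options Eve needs.
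The next lemma finds positions at which this cannot happen.

Given $s\in\N$, put $B:=c_0+sW$ and $K:=\ell(s)+1$. Let $R$ be the greatest
length of a bad sequence of beliefs $r_0,r_1,\dots$ in which the values of $r_h$
are at most $B+hKW$. It exists by K\"onig's Lemma. Put
\[
j_0:=s+1+\ell^{-1}\bigl((R+1)K\bigr),\qquad \Psi(s):=j_0+RK.
\]
The function $\Psi$ is increasing and does not depend on $\lambda$.

\begin{lemma}\label{lem:stable}
For all $x\in A^\omega$ and $s\in\N$ there are $j$ and $m$ such that
$s<j\le\Psi(s)$, condition (L1) holds, and
\begin{equation}\label{eq:stable}
\{f\wedge B\mid f\in S(x_{<j})\}\sqsubseteq
\Reach\bigl(x_{<j},\lambda(x)_{<m}\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Write $P(i,j):=\Reach(x_{<j},\lambda(x)_{<i})$ for $i\le j$. This set can only
shrink when $i$ increases. For $0\le h\le R+1$, let $j_h:=j_0+hK$ and
$m_h:=\due(j_h)$. Since $\ell(j_0)\ge(R+1)K$, every $m_h$ is at most $j_0$.

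For $h\le R$ we have $m_{h+1}\ge\due(s+K)\ge s$ and
$m_{h+1}+\ell(m_{h+1})\ge j_h+K$. So each of the $R+1$ pairs
$(j,m)=(j_h,m_{h+1})$ satisfies (L1). Suppose that none of them
satisfies~\eqref{eq:stable}. Then for each $h\le R$ there is
$f_h\in P(m_h,j_h)$ such that
\begin{equation}\label{eq:lost}
\text{no element of }P(m_{h+1},j_h)\text{ dominates }f_h\wedge B.
\end{equation}
Choose an action word witnessing $f_h\in P(m_h,j_h)$, and let
$g_h\in P(m_h,j_0)$ be the belief it reaches after $j_0$ rounds. Put
$r_h:=g_h\wedge(B+hKW)$.

By the definition of $R$, there are $h<k\le R$ with $r_h\preceq r_k$. Then
$g_k\succeq r_h$, and $g_k\in P(m_k,j_0)\subseteq P(m_{h+1},j_0)$. From $g_k$,
play the $hK$ actions that lead from $g_h$ to $f_h$. By
Lemma~\ref{lem:mono}(b), they lead safely to a belief dominating $f_h\wedge B$.
This belief lies in $P(m_{h+1},j_h)$, which contradicts~\eqref{eq:lost}.
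\end{proof}

Let $r$ be the greatest length of a $\sqsubseteq$-bad sequence $S_0,S_1,\dots$
in which all values occurring in $S_h$ are at most $c_0+\Psi^h(0)W$. Again it
exists by K\"onig's Lemma. Put $L^*:=\Psi^r(0)$.

\begin{proposition}\label{pro:finite}
If $\ell$ is unbounded and the first $L^*$ actions of $\lambda$ are safe on
every input, then every word in $A^{L^*}$ has a prefix with a loop.
\end{proposition}
\begin{proof}
Fix $x\in A^\omega$. Let $s_0:=0$, and let $s_{h+1}$ be the number $j$ which
Lemma~\ref{lem:stable} gives for $s=s_h$. Then $s_h\le\Psi^h(0)$. By the
definition of $r$, there are $h<k\le r$ with
$S(x_{<s_h})\sqsubseteq S(x_{<s_k})$.

Let $m$ be the number obtained together with $s_k$, and let
$v:=\lambda(x)_{<m}$. We claim that $(s_h,v)$ is a loop for $x_{<s_k}$.
Condition (L1) holds because $s_h\le s_{k-1}$. Condition (L2) holds because
$\due(s_k)\le m\le L^*$. Finally, all values in $S(x_{<s_h})$ are at most
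$B=c_0+s_{k-1}W$. So any belief of this set that is below $f$ is also below
$f\wedge B$, and (L3) follows from~\eqref{eq:stable}.
\end{proof}

\begin{theorem}\label{thm:dec}
If Eve has a winning $\ell$-strategy, then she has a winning $\ell_L$-strategy
for some $L$. Whether she has one is decidable, given $G$, $c_0$ and a program
computing the lookahead $\ell$.
\end{theorem}
\begin{proof}
If $\ell$ is bounded, then $\ell=\ell_L$ for some $L$. Otherwise the first claim
follows from Propositions~\ref{pro:loop} and~\ref{pro:finite}.

With lookahead $\ell_L$, the queue of unanswered letters is bounded and can be
stored in the state. This gives a game without lookahead, which can be
solved~\cite{ddgrt10}. Hence winning is semi-decidable. So is losing: by
K\"onig's Lemma, Eve loses if and only if, for some $L$, no $\ell$-strategy is
safe during the first $L$ rounds.
\end{proof}

\subsection{A hyper-Ackermann bound on the height of the tree}
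The \emph{norm} of a vector in $\N^d$ is its largest entry. The norm of a finite
set of vectors is the maximum of its cardinality and the norms of its elements.
Vectors are ordered pointwise, and finite sets as in the definition of
$\sqsubseteq$. A sequence is \emph{$(g,n)$-controlled} if its element of index
$h$ has norm at most $g^h(n)$.

\begin{lemma}[From~\cite{ffss11,bala20,schmitz16}]\label{lem:length}
Let $\alpha\in\{\omega,\omega^\omega\}$, and let $g\in\mathfrak{F}_{<\alpha}$ be
strictly increasing. There is $p\in\mathfrak{F}_{<\alpha}$ such that, for all
$d,n\ge1$, the number $F_\alpha(p(n+d))$ bounds the length of every
$(g,n)$-controlled bad sequence
\begin{enumerate}[label=(\alph*),nolistsep]
\item of vectors in $\N^d$, if $\alpha=\omega$;
\item of finite subsets of $\N^d$, if $\alpha=\omega^\omega$.
\end{enumerate}
\end{lemma}

Part (a) is the usual bound for Dickson's Lemma~\cite{ffss11}. For (b),
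Corollary~4.6 of~\cite{bala20} bounds the length by the Cicho\'n function
$h_{\omega^{\omega^{d-1}}}(4dn)$, where $h(x)=4x\,g(x)$. This is at most
$F_{h,\omega^\omega}(4dn)$, where $F_{h,\omega^\omega}$ is the fast-growing
function with base function $h$. The proof of Theorem~4.2 in~\cite{schmitz16}
converts the latter bound to the stated form.

\begin{theorem}\label{thm:upper}
For every tame $\ell$, the fixed initial credit problem with lookahead $\ell$ is
in \HACK. For one-dimensional games with full observation it is in \ACK.
\end{theorem}
\begin{proof}
Let $n:=|G|+c_0+W$, which is at most exponential in the size of the instance.
Let $\alpha=\omega$ in the full-observation case, and $\alpha=\omega^\omega$ in
the general case.

We first bound $R$. Encode a belief by a vector with three entries per state:
$(f(q),1,0)$ if $q\in\supp(f)$, and $(0,0,1)$ otherwise. This turns $\preceq$
into the pointwise order. By Lemma~\ref{lem:length}(a), with control function
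$t\mapsto2t$, the number $R$ is bounded by a multiply-recursive function of
$s+n$. With full observation, a state that first appears in $r_h$ appears at
most $B+hKW+1$ times in the whole bad sequence. Induction on the number of
states that have appeared then gives $R<(|Q|(B+KW+2))^{|Q|}$.

In both cases there is therefore a strictly increasing
$g\in\mathfrak{F}_{<\alpha}$, independent of the instance, such that
$\Psi(s)+n\le g(s+n)$. We may also assume that every set of beliefs with values
at most $c_0+sW$ has norm at most $g(s+n)$. The sequences in the definition of
$r$ are then $(g,g(n))$-controlled. In the general case
Lemma~\ref{lem:length}(b) applies. With full observation, represent a set of
beliefs by the vector whose $q$-th entry is one more than the largest value
attached to $q$, or $0$ if there is none. This turns $\sqsubseteq$ into the
pointwise order, so Lemma~\ref{lem:length}(a) applies. Since $L^*\le g^r(n)$,
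property~\eqref{eq:absorb} yields $L^*\le F_\alpha(p(n))$ for some
$p\in\mathfrak{F}_{<\alpha}$.

For $L=1,2,\dots$, the algorithm enumerates the behaviours of all
$\ell$-strategies during the first $L$ rounds. It rejects if none is safe. It
accepts if, for one of them, every word in $A^L$ has a prefix with a loop. It is
correct by Proposition~\ref{pro:loop}, and it stops by round $L^*$ by
Proposition~\ref{pro:finite}. Its running time is primitive recursive in
$L^*+n$, so~\eqref{eq:absorb} completes the proof.
\end{proof}

\section{Lower bound}
For $\alpha\in\{\omega,\omega^\omega\}$ we reduce from the following promise
problem. Given a deterministic two-counter Minsky machine $M$ and $n\ge1$ in
unary, distinguish the case in which $M$ halts within $F_\alpha(n)$ steps from
the case in which it never halts. This problem is $\mathbf{F}_\alpha$-hard.
Indeed, a Turing machine can be made to loop instead of rejecting, and the
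elementary overhead of simulating it with two counters is absorbed
by~\eqref{eq:absorb}.

Our nets start with all counters at $0$ and work in two stages. Adam is able to
complete the first stage, but only after a very long time. By then Eve has
enough energy and lookahead to verify, in the second stage, that $M$ halts. We
begin with the second stage.

\subsection{Minsky machine simulation}
Every transition of $M$ increments a counter, decrements a positive counter, or
checks that a counter is zero. The machine has a unique maximal run from zero
counters, which is infinite unless it reaches the halting state. That state has
no outgoing transition. The following gadget adapts the simulations
of~\cite{ddgrt10,abht20}.

The net $\mathcal{N}_M$ has a single counter $z$. Its input consists of
\emph{segments}, each a sequence of transitions of $M$ followed by $\#$. Its
finite control moves to $\top$, at no cost, as soon as a segment fails to follow
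a path from the initial state in the control graph of $M$. On the first letter
of each segment, Eve chooses one of the following modes.
\begin{description}[nolistsep]
\item[Wait.] Leave $z$ unchanged until $\#$, then subtract $1$ and proceed to the
next segment.
\item[Race.] Subtract $1$ for every letter including $\#$, then move to $\top$.
\item[Follow counter $k$.] Add $1$ for each increment of $k$ and subtract $1$
for each decrement. After a zero-check of $k$, Eve may switch to Wait.
\item[Mirror counter $k$.] Subtract $1$ for each increment of $k$ and add $1$
for each decrement. After a decrement of $k$, Eve may switch to Wait.
\end{description}
The last two modes have no transition on $\#$.

\begin{lemma}\label{lem:minsky}
\leavevmode
\begin{enumerate}[label=(\alph*),nolistsep]
\item If $M$ halts within $H$ steps, then Eve wins in $\mathcal{N}_M$ from every
$z>H$ with constant lookahead $H$.
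\item If $M$ does not halt, then for every $Z$ some finite word labels no run of
$\mathcal{N}_M$ that starts with $z\le Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), Eve inspects the first $H+1$ letters of the segment. If they include
$\#$, she races to $\top$. Otherwise they do not form a run of $M$, and she
locates the first error. If it concerns the control graph, she waits and reaches
$\top$. If it is a zero-check of a positive counter, she follows that counter.
If it is a decrement of a zero counter, she mirrors that counter. In these two
cases $z$ falls by at most $H$ before the error, and it has gained at least $1$
just after the error. She then switches to Wait. The next segment, if there is
one, again starts with $z>H$.

For (b), let $\rho$ be the first $Z+1$ transitions of the run of $M$, and take
the word $(\rho\#)^{Z+1}$. Racing makes $z$ negative. Every other way of
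completing a segment decreases $z$ by at least $1$.
\end{proof}

This gadget already shows that the lookahead in Theorem~\ref{thm:dec} has to be
given.

\begin{theorem}\label{thm:undec}
Deciding whether Eve has a winning $\ell$-strategy for some $\ell$ is
$\Sigma^0_1$-complete. Hardness holds for one-dimensional games with full
observation and $c_0=0$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:dec}, it suffices to try all constant lookaheads. This gives
membership.

For hardness, add fresh letters $a$, $b_0$ and $b_1$. With her first transition,
Eve guesses a bit $e$. She gains $1$ for each initial $a$. If the first other
letter is $b_{1-e}$, the net enters $\mathcal{N}_M$. If it is any other letter,
the net enters $\top$.

Suppose that $M$ halts within $H$ steps. With lookahead $H$, Eve either sees the
first letter other than $a$ and guesses accordingly, or gains more than $H$
units before that letter comes. She wins by Lemma~\ref{lem:minsky}(a). Suppose
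that $M$ does not halt, and fix any $\ell$-strategy. The prefix $a^{\ell(0)+1}$
determines $e$. Adam continues with $b_{1-e}$ and the word from
Lemma~\ref{lem:minsky}(b).
\end{proof}

\subsection{Interleaved encodings of ordinals}

\paragraph*{Descending sequences}
Let $\|\alpha\|$ be the largest coefficient occurring, at any depth, in the
Cantor normal form of an ordinal $\alpha<\varepsilon_0$. Theorem~3.3
of~\cite{schmitz14}, applied to the successor function, gives the following.

\begin{lemma}[From~\cite{schmitz14}]\label{lem:descending}
If $\gamma<\varepsilon_0$ and $k\ge\|\omega^\gamma\|$, there are ordinals
$\omega^\gamma>\alpha_0>\dots>\alpha_T$ such that $\|\alpha_s\|\le k+s$ for all
$s$, and $k+T+1=F_\gamma(k)$.
\end{lemma}

\paragraph*{Trees}
A \emph{$d$-tree} $\beta$ has nodes that are sequences of fewer than $d$ positive
integers. Each node $\nu$ has a \emph{width} $\beta(\nu)\in\N$. The empty
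sequence $\varepsilon$ is the root, and a node with $|\nu|<d-1$ has exactly the
children $\nu1,\dots,\nu\beta(\nu)$. The \emph{level} of $\nu$ is $d-|\nu|$.

Nodes are ordered lexicographically, with ancestors first. We put $\beta'<\beta$
if $\beta'$ has the smaller width at the first node where the widths differ. In
other words, we compare the root widths first and then the tuples of subtrees
lexicographically. By induction on $d$, this is a well-order. Its least element
is the \emph{zero tree}, whose root has width $0$.

\begin{lemma}\label{lem:trees}
For $d=n+2$ there are $d$-trees $\beta_0>\dots>\beta_T$ such that all widths of
$\beta_s$ are at most $n+2+s$, and $n+2+T>F_{\omega^\omega}(n)$. We may take
$\beta_0$ to be the tree whose widths all equal $n+2$.
\end{lemma}
\begin{proof}
We map ordinals below $\omega^{\omega^{j-1}}$ to $j$-trees. For $j=1$, a number
is mapped to a single node of that width. To pass from $j$ to $j+1$, write
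$\alpha=\eta^{m-1}\xi_1+\dots+\eta^0\xi_m$ in base
$\eta=\omega^{\omega^{j-1}}$, where $\xi_1>0$, or $m=0$ if $\alpha=0$. Map
$\alpha$ to the tree with root width $m$ whose subtrees are the images of
$\xi_1,\dots,\xi_m$.

This map is strictly increasing. Since $m-1\le\|\alpha\|$ and
$\|\xi_i\|\le\|\alpha\|$, all widths are at most $\|\alpha\|+1$. Apply it to the
sequence of Lemma~\ref{lem:descending} for $\gamma=\omega^{n+1}$ and $k=n+1$.
Finally, the first tree may be replaced by the largest one with widths at most
$n+2$.
\end{proof}

\paragraph*{Encodings}
Let $p$ be a non-empty word over $\{0,\dots,j\}$, considered at level $j$. Cut it
into non-empty pieces after each occurrence of the \emph{separator} $j$, and
erase the separators. The resulting words, which may be empty, are the
\emph{columns} of $p$. If they all have length $m$, then for $1\le i\le m$ the
$i$-th \emph{track} of $p$ is the word formed by the $i$-th letters of the
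columns.

A non-empty word $p$ over $\{0,\dots,d\}$ determines words $p_\nu$, each
considered at the level of $\nu$. Put $p_\varepsilon:=p$. If $|\nu|<d-1$ and all
columns of $p_\nu$ have the same length, let $p_{\nu i}$ be its $i$-th track. We
say that $p$ \emph{fits} $\beta$ at $\nu$ if $p_\nu$ is defined and all its
columns have length $\beta(\nu)$. It \emph{encodes} $\beta$ if it fits at every
node. For example, for $d=2$ the word
\[
002\;102\;012\;102\;002\;112
\]
has tracks $010101$ and $001001$. It encodes the tree whose root has two
children, of widths $1$ and $2$.

If the widths of $\beta$ are at most $N$, then $\beta$ has an encoding of length
$t$ for every positive multiple $t$ of $((N+1)!)^d$. Indeed, if the root width
is $m$, interleave encodings of length $t/(m+1)$ of the subtrees. For $d=1$,
repeat the word $0^m1$.

The purpose of this encoding is that a wide node slows down the words of its own
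descendants only. To deal with arbitrary words, we say that $p$ \emph{exceeds}
$\beta$ at $\nu$ if it fits $\beta$ at all earlier nodes and the last column of
$p_\nu$ is longer than $\beta(\nu)$. It \emph{covers} $\beta$ if it encodes
$\beta$ or exceeds it at some node.

\subsection{Accusation gadget}
In the first stage Adam writes words over $\{0,\dots,d\}$, called \emph{phases},
each enclosed between two letters $\sep$. We now let Eve accuse him of
descending too quickly. She can start at most one accusation, and she reaches
$\top$ if it succeeds. An accusation may spend the counter $z$. All its other
counters are private, and hence start at $0$.

\paragraph*{Filters}
A \emph{filter} of level $j$ reads a word over $\{0,\dots,j,\sep\}$. The columns
of such a word are those of its maximal non-empty $\sep$-free factors. The
filter starts on a letter $j$ or $\sep$ chosen by Eve, and stops on a later such
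letter. In between, it selects exactly one letter of each column. It passes on
the selected letters and every $\sep$, including those on which it starts or
stops.

Suppose that, in its first column, $a$ letters precede the selected one and $b$
letters follow it. We require that in every later column at most $a$ letters
precede the selected one and at most $b$ follow it. Two counters enforce the
first bound. One of them receives $a$ tokens during the first column. In each
later column, one token is moved between the two counters for each preceding
letter, and the direction alternates from column to column. Two more counters
enforce the second bound. Consequently, \emph{on columns of equal length, the
filter can follow any one track, and every run in which it stops has followed
one track}.

\paragraph*{Probes}
A \emph{probe} is a chain of $h$ filters, $0\le h<d$, of levels
$d,\dots,d-h+1$, followed by a \emph{test} of level $j=d-h$. The first component
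reads the input. Each of the others reads what its predecessor passes on. Eve
chooses when the test starts. There are four kinds of tests.
\begin{description}[nolistsep]
\item[Shrink] finds two consecutive columns of one phase, the second being
shorter.
\item[Drop] finds the last column before a $\sep$ and the first column after it,
the second being shorter. A \emph{double drop} requires it to be shorter by at
least $2$.
\item[Non-zero] finds a letter smaller than $j$.
\item[Small] reads a complete column, with the delimiters on both sides, and
subtracts its length from $z$.
\end{description}
The first two tests use one counter. They add $1$ for each letter in some suffix
of the first column, and subtract $1$ for each letter of the second column. At
the end of the second column they subtract a further $1$, or $2$ for a double
drop. They need not read all of the first column.

\paragraph*{Accusations}
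A component is \emph{confined} to a phase $p$ if it starts and stops within the
factor $\sep p\sep$. An accusation of type (A1) below is confined to one phase.
The others take place within a factor $\sep p\sep p'\sep$.
\begin{enumerate}[label=(A\arabic*),nolistsep]
\item A Shrink probe.
\item A double Drop probe.
\item A Drop probe, and a Non-zero probe for a later node in $p$.
\item A Drop probe, and a Small probe for a later node in $p'$.
\end{enumerate}
The words ``for a later node'' mean the following. The second probe shares its
first $h\ge0$ filters with the Drop probe and has at least one further filter.
Its unshared components are confined to the phase indicated. If the Drop probe
also has more than $h$ filters, then in some column both $(h+1)$-th filters
select a letter, and the one selected for the second probe is strictly further
to the right.

An accusation succeeds when its tests have succeeded and all its filters have
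stopped. The finite control enforces these side conditions, so accusations can
be implemented by a net.

For a non-zero tree $\tau$ and $Y\in\N$, define $\tau[Y]<\tau$ as follows. Let
$\kappa$ be the last node of positive width. Keep the widths of the nodes before
$\kappa$, and decrease that of $\kappa$ by $1$. Give width $Y$ to every node
after $\kappa$, including the descendants created in this way.

\begin{lemma}\label{lem:sound}
Suppose that $p$ encodes $\tau$, that $p'$ encodes $\tau[Y]$, and that fewer than
$Y$ units of $z$ are available. Then no accusation succeeds within
$\sep p\sep p'\sep$.
\end{lemma}
\begin{proof}
Within either phase every filter follows a track. So each test reads, within
that phase, a factor of the word of a single node. This excludes (A1).

Consider a successful Drop probe. Its test reads a non-empty part of a column of
$p_\nu$, for some node $\nu$. Thus $\tau(\nu)>0$, and hence $\nu\le\kappa$. All
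proper ancestors of $\nu$ precede $\kappa$, so they have the same widths in both
trees. By induction along the probe, its filters follow the same tracks in $p'$
as in $p$. The test therefore compares $\tau(\nu)$ with $\tau[Y](\nu)$. It
follows that $\nu=\kappa$ and that the difference is $1$. This excludes (A2).

In (A3) and (A4) the second probe consequently reaches a node after $\kappa$. In
$\tau$ such a node has width $0$, so Non-zero fails. In $\tau[Y]$ it has width
$Y$, so Small fails.
\end{proof}

The next lemma is the key property of the encoding. Its bound depends only on
the tree $\beta'$, and not on what Adam has actually written.

\begin{lemma}\label{lem:complete}
Let $\beta'<\beta$, let all widths of $\beta'$ be at most $N$, and suppose that
$z\ge N$. Let $p$ and $p'$ be non-empty words such that $p$ covers $\beta$ and
$p'$ does not cover $\beta'$. Then some accusation succeeds on a factor of
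$\sep p\sep p'\sep$ of length at most $(N+5)^{d+1}$.
\end{lemma}
\begin{proof}
We first show that $p$ exceeds $\beta'$ at some node $\mu$. Let $\mu_0$ be the
first node at which $\beta$ and $\beta'$ differ. If $p$ exceeds $\beta$ at a node
not after $\mu_0$, take that node as $\mu$. Otherwise $p$ fits $\beta$ up to and
including $\mu_0$, and we take $\mu=\mu_0$.

Let $\nu$ be the first node at which $p'$ does not fit $\beta'$, and let
$b:=\beta'(\nu)$. Since $p'$ does not cover $\beta'$, the last column of $p'_\nu$
has length at most $b$. Suppose that its first column has length at least $b$.
As the lengths are not all equal to $b$, some column of length at most $b$ is
shorter than its predecessor. Then (A1) applies.

Otherwise the first column of $p'_\nu$ is shorter than $b$, and there are three
cases.
\begin{itemize}[nolistsep]
\item If $\nu=\mu$, the last column of $p_\nu$ is longer than $b$. So (A2)
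applies.
\item If $\nu<\mu$, the last column of $p_\nu$ has length $b$, which gives a drop
at $\nu$. The last column of $p_\mu$ is non-empty. So (A3) applies.
\item If $\nu>\mu$, then $p'$ fits $\beta'$ at $\mu$, which gives a drop at
$\mu$. The first column of $p'_\nu$ is shorter than $N\le z$. So (A4) applies.
\end{itemize}
Every filter used here works on the word of a proper ancestor of the tested
node. In each phase that the filter reads, that ancestor fits $\beta'$. The
filter therefore sees columns of one length, at most $N$, and can follow the
required track.

A Shrink or Drop test needs at most $2N+4$ consecutive letters. A second test
needs at most $N+3$, and these can be chosen to include the middle $\sep$. To
pass on $t\ge1$ consecutive letters, a filter reads at most
$1+t(N+1)\le t(N+2)$ letters. The accusation thus spans at most
$(3N+7)(N+2)^{d-1}\le(N+5)^{d+1}$ input letters.
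\end{proof}

\subsection{$F_{\omega^\omega}$-pumping gadget}
It remains to make the phases so long that the lookahead keeps up with the
widths. Fix a tame $\ell$.

\paragraph*{Timers}
We use the classical weak computation of primitive-recursive functions by
nets~\cite{mm81}. Let $f_0(t)=t+1$ and $f_{i+1}(t)=f_i^t(t)$. Let $P_0$ be the
program that increments a counter $y$, and let $P_{i+1}$ be
\[
\textbf{loop}\,\{y{-}{-},\ y'{+}{+},\ y_i{+}{+}\};\quad
\textbf{loop}\,\{y'{-}{-},\ y{+}{+}\};\quad
\textbf{loop}\,\{y_i{-}{-};\ P_i\}.
\]
Each loop is repeated any number of times, provided that the counters stay
non-negative. Since $P_i$ does not touch $y_i$, induction shows that these
programs have no infinite execution from any counter values. If $y=t$, all other
counters are $0$, and every loop is repeated as often as possible, then $P_i$
ends with $y=f_i(t)$.

As $\ell^{-1}$ is primitive recursive, we can fix $i$ such that $\varphi:=f_i$
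satisfies $\ell(\varphi(t))\ge t^t$ for all $t\ge2$. A \emph{timer} is the
program $P_i;\ \textbf{loop}\,\{y{-}{-}\}$. Whenever $y\ge t$, it has an execution
with at least $\varphi(t)$ steps.

\paragraph*{The net}
Given $M$ and $n$, take $d$ and $\beta_0>\dots>\beta_T$ from
Lemma~\ref{lem:trees}. Put $C_s:=\varphi^{s+1}(n+8)$. Since
$\varphi^s(n+8)\ge n+8+s\ge d+1$, we have
\begin{equation}\label{eq:sight}
\ell(C_s)\ge(n+8+s)^{d+1}.
\end{equation}
Fix an encoding $p^0$ of $\beta_0$ of length at least $C_1$. The first stage of
the net $\mathcal{N}$ runs the following components in parallel.
\begin{enumerate}
\item A finite automaton expects an input beginning with
\[
0^{C_0}\,\sep\,p^0\,\sep\,p^1\,\sep\cdots\sep\,p^k\,\sep\,\#,
\]
where the last phase $p^k$ consists only of letters $d$. It moves to $\top$ as
soon as the input cannot be extended to this form.
\item The counter $z$ gains $1$ for each of the first $C_0$ letters and for each
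$\sep$.
\item Two timers take turns. During $p^s$, timer number $(s+1)\bmod2$ adds $1$ to
its counter $y$ for each letter. For $s\ge1$, timer number $s\bmod2$ is started
at the beginning of $p^s$. On each letter of the phase, Eve either executes one
of its steps or switches it off. If it is still on at the closing $\sep$, she
reaches $\top$.
\item Eve may make one accusation.
\end{enumerate}
On $\#$, unless $\top$ has been reached, the net abandons these components and
enters $\mathcal{N}_M$ with the current value of $z$. The construction uses only
$\beta_0$ from the sequence of trees, and it is primitive recursive in $M$ and
$n$.

\begin{theorem}\label{thm:lower}
For every tame $\ell$, the fixed initial credit problem with lookahead $\ell$ is
\HACK-hard, even for multi-dimensional games with full observation.
\end{theorem}
\begin{proof}
\emph{If $M$ halts within $F_{\omega^\omega}(n)$ steps, Eve wins.} In phase
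$p^s$, she runs the active timer for $\varphi(|p^{s-1}|)$ steps. She starts an
accusation at the first position from which she sees one that will succeed, and
she carries it out. All these moves are legal. We may therefore assume that the
play enters $\mathcal{N}_M$. In that case she has never started an accusation.

The timers ensure that $|p^s|\ge C_{s+1}$ for all $s\le k$. So the $\sep$ opening
$p^s$ is at a position at least $C_s$. We claim that $p^s$ covers $\beta_s$ for
all $s\le\min(k,T)$. This holds for $s=0$. For the induction step, apply
Lemma~\ref{lem:complete} to $p^s$ and $p^{s+1}$ with $N=n+3+s$, noting that
$z\ge C_0+s\ge N$. If $p^{s+1}$ did not cover $\beta_{s+1}$, then
by~\eqref{eq:sight} Eve would have seen a successful accusation from its first
letter.

The word $p^k$ covers only the zero tree, whereas $\beta_s$ is non-zero for
$s<T$. Hence $k\ge T$. On entering $\mathcal{N}_M$, both $z$ and the lookahead
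are thus at least $n+8+T>F_{\omega^\omega}(n)$. Eve wins by
Lemma~\ref{lem:minsky}(a).

\emph{If $M$ does not halt, some finite word labels no run of $\mathcal{N}$.} Let
$\tau_0:=\beta_0$ and $\tau_{s+1}:=\tau_s[C_0+s+4]$. This descending sequence
reaches the zero tree at some index $k$. We choose encodings $p^s$ of $\tau_s$
one after another. After the input chosen so far, the net has only finitely many
possible configurations. By K\"onig's Lemma, the executions of the timer from
these configurations have bounded length. Choose $p^s$ longer than this bound.

The resulting input has the expected form, and no timer leads to $\top$. By the
end of $\sep p^s\sep p^{s+1}\sep$, the counter $z$ has received only $C_0+s+3$
units. So, by Lemma~\ref{lem:sound}, no accusation succeeds. Every run on this
input therefore enters $\mathcal{N}_M$ with $z\le C_0+k+2$. It remains to append
the word from Lemma~\ref{lem:minsky}(b).
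\end{proof}

The second half of the proof defeats Eve even if she knows the entire input. We
record the consequence for \emph{trace universality}, the question whether every
finite word labels a run of a given net.\footnote{Universality is sometimes
quoted as \ACK-complete for arbitrary VASS, e.g.\ in~\cite{cfh20}. The
Ackermannian upper bound of~\cite{ht14} concerns nets with one counter.}

\begin{corollary}\label{cor:vass}
Trace universality for VASS, with the dimension part of the input, is
\HACK-complete.
\end{corollary}
\begin{proof}
If Eve wins in $\mathcal{N}$, then every word labels a run. So hardness follows
from the proof of Theorem~\ref{thm:lower}.

For membership, let $u$ be a shortest word that labels no run, and let $S_i$ be
the set of configurations reached on $u_{<i}$. Represent states by unit vectors.
If $S_i\sqsubseteq S_j$ with $i<j$, then the shorter word $u_{<i}u_{\ge j}$ labels
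no run either. The sequence of sets is therefore bad, and it has an elementary
control function. Lemma~\ref{lem:length}(b) bounds $|u|$, and exhaustive search
is in \HACK\ by~\eqref{eq:absorb}.
\end{proof}

\subsection{$F_\omega$-pumping with one counter}
With one counter, we have neither filters nor timers. We write a fixed number of
tracks in parallel instead, and let Adam maintain a growing yardstick on one of
them.

\begin{theorem}\label{thm:one}
If $\ell(i)\ge i$ for all $i$, then the fixed initial credit problem with
lookahead $\ell$ is \ACK-hard for one-dimensional games with full observation.
\end{theorem}
\begin{proof}
Let $d:=n+1$ and $N_s:=n+1+s$. Apply Lemma~\ref{lem:descending} with
$\gamma=k=n+1$. It gives vectors $\beta_0>\dots>\beta_T$ in $\N^d$, ordered
lexicographically, such that the entries of $\beta_s$ are at most $N_s$ and
$N_T\ge F_\omega(n)$. In particular $T\ge1$. We may take
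$\beta_0=(N_0,\dots,N_0)$.

A phase is now a non-empty word over $\{0,1\}^{d+1}$. Its components, numbered
$0,\dots,d$, are its tracks, each with separator $1$. The expected input consists
of $2n+9$ blank letters followed by
\[
p^0\,\sep_{\kappa_1}\,p^1\,\sep_{\kappa_2}\cdots\sep_{\kappa_k}\,p^k\,\#,
\qquad \kappa_s\in\{1,\dots,d\}.
\]
Here $p^0$ is a fixed phase in which all columns have length $N_0$, and the
tracks $1,\dots,d$ of $p^k$ contain only separators.

At a boundary $p\,\sep_\kappa\,p'$, let $e_\nu$ be the length of the last column
of track $\nu$ in $p$, and let $b_\nu$ be the length of its first column in $p'$.
Adam must obey these rules:
\begin{itemize}[nolistsep]
\item $e_\nu=0$ for $\nu>\kappa$;
\item $b_\nu\ge e_\nu$ for $1\le\nu<\kappa$, and $b_\kappa\ge e_\kappa-1$;
\item $b_\nu\ge e_0+1$ for $\nu=0$ and for $\nu>\kappa$;
\item within a phase, the columns of a track never get shorter.
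\end{itemize}
The finite control checks the format and the first rule, and moves to $\top$ on a
violation. Each remaining rule has the form $|c'|\ge|c|+\delta$, where the column
$c$ precedes the column $c'$ and $\delta\in\{-1,0,1\}$. Eve may make one
accusation. She counts a suffix of $c$ into $z$, then pays $|c'|+1-\delta$ and
moves to $\top$. Since $z$ starts at $0$, this is possible exactly when the rule
is violated. It takes at most $2|c'|+5$ letters and starts before $c'$ does.

Alternatively, Eve may at any time give up her right to accuse, and gain $1$ per
letter from then on, up to and including $\#$. On $\#$, every run that has not
reached $\top$ enters $\mathcal{N}_M$.

\emph{Suppose that $M$ does not halt.} Adam writes phases in which each track has
columns of constant length. On track $0$ of $p^s$ this length is $N_s$. On the
other tracks he decrements the last positive length, announces its index as
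$\kappa$, and sets all later lengths to $N_{s+1}$. This process obeys the rules
and terminates. So every run on this input enters $\mathcal{N}_M$ with a bounded
value of $z$, and Lemma~\ref{lem:minsky}(b) applies.

\emph{Suppose that $M$ halts within $F_\omega(n)$ steps.} Eve accuses as soon as
she sees an accusation that will succeed. If she has not done so by the first
letter of $p^T$, she starts to collect energy there. We may assume that the play
enters $\mathcal{N}_M$.

The phase $p^s$ begins at a position at least $2n+9+2s=2N_{s+1}+5$. Hence, as
long as Eve retains her right to accuse, each rule $|c'|\ge|c|+\delta$ with $c'$
in $p^{s+1}$ is enforced in the form
\begin{equation}\label{eq:capped}
|c'|\ge\min(|c|+\delta,\;N_{s+1}+1).
\end{equation}
We claim that, for $s<T$, the last columns of $p^s$ satisfy $e_0\ge N_s$ and
$(e_1,\dots,e_d)\ge\beta_s$ lexicographically. This holds for $s=0$. Assume it for
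some $s<T$. Since $\beta_s\ne0$, there is a next phase. Let $\mu$ be the first
index at which $(e_1,\dots,e_d)$ differs from $\beta_{s+1}$. Then
$e_\mu>\beta_{s+1}(\mu)$, so the first rule forces $\kappa\ge\mu$.

By~\eqref{eq:capped}, we have $b_0\ge N_{s+1}$, and $b_\nu\ge\beta_{s+1}(\nu)$
for $1\le\nu\le\mu$. If $\kappa>\mu$, the inequality at $\mu$ is strict. If
$\kappa=\mu$, then $b_\nu\ge N_{s+1}\ge\beta_{s+1}(\nu)$ for all $\nu>\mu$. These
lower bounds are at most $N_{s+1}+1$. So if $s+1<T$, they persist until the last
columns of $p^{s+1}$, again by~\eqref{eq:capped}. This proves the claim.

For $s=T-1$, the same argument shows that $p^T$ exists and has at least $N_T$
letters. Eve thus enters $\mathcal{N}_M$ with $z>N_T\ge F_\omega(n)$ and with
lookahead at least $N_T$. She wins by Lemma~\ref{lem:minsky}(a).
\end{proof}

\end{document}
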